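# A Greedy Deduction Algorithm for Locally Stable Theories with Inverses, under a Corrected Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayala-Rincón, Fernández and Nantes-Sobrinho state that, for locally stable theories in which every AC symbol has an inverse, intruder deduction is decidable in time polynomial in the sizes of the target and of a saturated set. We give a short, self-contained proof in which greedy deletion of summands replaces AC-matching and linear Diophantine equations. One clause of the printed definition needs a correction: the sums inserted into small contexts must be allowed to contain variables, or else the bound on these contexts must be raised. We prove the theorem under either correction, letting each sum use its own AC symbol. Without a correction the statement is false: we exhibit a theory that meets the printed conditions and has an undecidable deduction problem.

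## Introduction

The *intruder deduction problem* (IDP) asks whether a message $M$ can be computed from a finite set $\Gamma$ of observed messages, modulo the equations that describe the cryptographic primitives. Abadi and Cortier [1] introduced *locally stable* theories to decide it. In such a theory, a finite set $sat(\Gamma)$ accounts for everything obtained by applying small contexts.

Ayala-Rincón, Fernández and Nantes-Sobrinho [2] added normal forms to $sat(\Gamma)$. Their main result [2, Theorem 2] is that IDP is decidable in time polynomial in $|M|$ and $|sat(\Gamma)|$ when every associative-commutative (AC) symbol has an inverse. Their proof has two parts. The first shows that every deducible normal term is a context over $sat(\Gamma)$; its main case is deferred to an extended version. The second searches for that context by combining an AC-matching algorithm with a solver for linear Diophantine systems.

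The search is unnecessary. With inverses, if $T$ is deducible, then $T\oplus R$ is deducible exactly when $R$ is. So any known part of a sum can be deleted, and the choice never has to be revised.

**Related Work.** The statement of Corollary 1, and the idea of replacing parts of a large context by placeholders, come from [1]. The use of normal forms in $sat(\Gamma)$ and the hypothesis on inverses come from [2]. Deciding deducibility by recursion on subterms is standard [6], and greedy descent along cancellation-free decompositions is familiar from Graver's test sets [5]. Local stability is developed further in [3], and is applied without AC symbols in [4]. We have not been able to consult [3], and our remarks on the definition concern [2] only.

**Contributions.** For local stability as in Definition 1 below, we give:

- a complete proof of the first part, by an induction on the left-hand side of a rule (Lemma 2);
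- a greedy algorithm for theories with inverses, which only compares and subtracts multisets (Theorems 2 and 3).

These proofs use no result from the literature. The appendix, on which they do not depend, shows that the definition printed in [2] has to be corrected.

## 1 Preliminaries

Terms are built from names, a set $X$ of variables, and a finite signature $\Sigma$. We fix a theory $E$ presented by a finite AC-convergent rewrite system $\mathcal R$. Its symbols, including the AC symbols, form $\Sigma_E\subseteq\Sigma$. An *$E$-context* is built from symbols of $\Sigma_E$, variables and holes $\square$. The size $|t|$ counts all symbol occurrences, holes included. The constant $c_E$ is the maximum of the sizes of the sides of the rules and of one plus the largest arity.

**Terms are identified modulo AC.** Thus $=$ is AC-equality, $\to$ is rewriting modulo AC, and a subterm of $t$ is a subterm of any representative of $t$. We write $t{\downarrow}$ for the normal form of $t$, and $st(A)$ for the set of subterms of members of $A$. Subterms of normal terms are normal.

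For an AC symbol $\oplus$, every term is uniquely the $\oplus$-sum of a nonempty multiset of terms not headed by $\oplus$, its *$\oplus$-summands*. The *summands* of $t$ are its $\oplus$-summands if $t$ is headed by an AC symbol $\oplus$. Otherwise $t$ is its own only summand. The set $sum(A)$ consists of the members of $A$ and all terms $T_1\oplus\dots\oplus T_n$ with $T_j\in A$ and $\oplus$ an AC symbol.

A *head step* $\stackrel h\to$ is a step $l\theta\to r\theta$ or $l\theta\oplus s\to r\theta\oplus s$, where $l\to r$ is a rule. If $f(t_1,\dots,t_n)$ is reducible and all $t_j$ are normal, then it has a head step. Indeed, the redex can only be the whole term or, when $f$ is AC, a sum of some of its summands.

## 2 Deduction Problem

For a finite set $\Gamma$ of ground terms, we write $\Gamma\vdash M$ if $M$ lies in the least set of ground terms that contains $\Gamma$ and is closed under $\approx_E$ and under the symbols of $\Sigma_E$. Such an $M$ is *deducible*.

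### 2.1 Locally Stable Theories

**Definition 1.** $E$ is *locally stable* if, for every finite set $\Gamma$ of ground normal terms, one can compute a finite set $sat(\Gamma)$ of ground terms such that:

1. $\Gamma\subseteq sat(\Gamma)$;
2. if $f\in\Sigma_E$, $T_1,\dots,T_n\in sat(\Gamma)$ and $f(T_1,\dots,T_n)\in st(sat(\Gamma))$, then $f(T_1,\dots,T_n)\in sat(\Gamma)$;
3. if $C[S_1,\dots,S_k]\stackrel h\to N$, where $C$ is an $E$-context, $|C|\le c_E$ and each $S_j\in sum(sat(\Gamma)\cup X)$, then $N\to^*C'[T_1,\dots,T_n]$ for some $E$-context $C'$ and $T_j\in sat(\Gamma)$;
4. if $T\in sat(\Gamma)$, then $T{\downarrow}\in sat(\Gamma)$;
5. every member of $sat(\Gamma)$ is deducible.

**Remark 1.** In [2], the reduct in condition 3 must be a context of size at most $c_E^2$ filled with sums. We do not need this bound. We read the clause "for some AC symbol" of [2] separately for each $S_j$, which makes no difference when there is one AC symbol.

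The substantive difference is that the sums $S_j$ printed in [2] contain no variables. We call that the *narrow form* of condition 3. The appendix shows that it does not imply decidability, even with inverses. Our variables play the role of the public names allowed in the sums of [1].

One may instead keep the sums ground and raise the bound on $C$, which [2] describes as arbitrary:

> 3′. As condition 3, but with $|C|\le 3c_E$ and each $S_j\in sum(sat(\Gamma))$.

All results of Sections 2–4 hold with either 3 or 3′. Both conditions are instances of what [2, Lemma 1] asserts for contexts of every size. Hence neither excludes a theory for which that lemma is true.

Fix $\Gamma$ and put $S=sat(\Gamma)$. Let $K$ be the least set that contains $S$ and is closed under the symbols of $\Sigma_E$. Call a term *old* if it lies in $st(S)$, and *new* if it lies in $K\setminus st(S)$. Subterms of old terms are old.

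**Lemma 1.** *Let $t\in K$.*

*(a) If $t$ is old, then $t\in S$.*

*(b) For each AC symbol $\oplus$, the term $t$ is a $\oplus$-sum of one or more terms, each of which is in $S$ or is new and not headed by $\oplus$.*

*Proof.* Part (a) follows from condition 2 by induction on the construction of $t$. For (b), unfold the construction of $t$ as long as the symbol applied is $\oplus$, and apply (a) to the pieces. ∎

By (b), each $\oplus$-summand of a term in $K$ is old or new. The old ones, if there are any, add up to a $\oplus$-sum of members of $S$.

**Lemma 2.** *If $E$ is locally stable and $t\in K$, then $t{\downarrow}\in K$.*

*Proof.* By termination, it suffices to show that every reducible $t\in K$ rewrites into $K$ in one or more steps. We use induction on $|t|$.

If $t\in S$, use condition 4. If $t=f(t_1,\dots,t_n)$ with $f\in\Sigma_E$, all $t_j\in K$ and some $t_j$ reducible, use the induction hypothesis. Assume that neither case applies. Then $t$ has a head step. So $t=L\theta$, where $L$ is a left-hand side $l$, or $L=l\oplus y$ for a variable $y$ not in $l$.

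Let $x$ be a variable of $L$. If $x\theta$ has new summands, let $x\sigma\in K$ be their sum, and let $x\theta'$ be $x\theta$ with that sum replaced by $x$. Otherwise let $x\theta'=x\theta$. Then $t=L\theta'\sigma$.

*Claim. If $p$ is a subterm of $L$ and $p\theta\in K$, then $p\theta'=C[S_1,\dots,S_k]$ for an $E$-context $C$ with $|C|\le|p|$ and terms $S_j\in sum(S\cup X)$.*

We prove this by induction on $|p|$. If $p\theta$ is old, then $p\theta'=p\theta\in S$, and we take $C=\square$. If $p\theta$ is new, there are three cases.

- **$p$ is a variable.** Then $p\theta'\in sum(S\cup X)$ by Lemma 1(b). Take $C=\square$.
- **$p=f(p_1,\dots,p_n)$ with $f$ not AC.** Since $p\theta\in K\setminus S$, we have $f\in\Sigma_E$ and all $p_j\theta\in K$. Apply the induction hypothesis to each $p_j$.
- **$p$ is headed by an AC symbol $\oplus$, with summands $p_1,\dots,p_n$.** Call $p_j$ *kept* if $p_j\theta$ is new and not headed by $\oplus$. Apply the induction hypothesis to each kept $p_j$. For any other $p_j$, either $p_j\theta$ is a single old summand, or it is headed by $\oplus$ and $p_j$ is a variable. In both cases $p_j\theta'$ consists of the old $\oplus$-summands of $p_j\theta$ and at most one variable. Together, these $p_j\theta'$ therefore consist of all the old summands of $p\theta$ and some variables. By Lemma 1(b), they fit into a single hole.

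This proves the claim.

For $p=L$ the construction gives $|C|\le|l|\le c_E$. This is clear if $L=l$. Suppose $L=l\oplus y$. If all $\oplus$-summands of $l\theta$, or all those of $y\theta$, were new, then both terms would lie in $K$ by Lemma 1(b). As $l\theta$ is reducible, that case was excluded above. So $y$ shares its hole with at least one $\oplus$-summand of $l$, and adds nothing to the size.

The term $L\theta'$ has a head step, so condition 3 gives $L\theta'\to^+C'[T_1,\dots,T_n]$ with $T_j\in S$. Rewriting introduces no variables, and $\sigma$ maps the variables of $L\theta'$ into $K$. Hence
$$t=L\theta'\sigma\;\to^+\;C'[T_1,\dots,T_n]\sigma\in K.$$

To use 3′ instead, first move the variables from the holes into $C$. There are at most $|l|$ occurrences, and each adds at most 2 to the size, so the resulting context has size at most $3c_E$. ∎

**Corollary 1.** *Let $E$ be locally stable and let $M$ be ground and normal. Then $\Gamma\vdash M$ if and only if $M\in K$.*

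*Proof.* Members of $K$ are deducible by condition 5. Conversely, by condition 1 and induction on the deduction, a deducible $M$ is $E$-equal to some $t\in K$. Then $M=t{\downarrow}\in K$. ∎

**Theorem 1.** *IDP is decidable for theories that are locally stable in the sense of Definition 1.*

*Proof.* Normalise the input and compute $S$. A term lies in $K$ exactly when it lies in $S$ or equals $f(M_1,\dots,M_n)$ with $f\in\Sigma_E$ and all $M_j\in K$. There are finitely many such decompositions to test recursively. ∎

## 3 Locally Stable Theories with Inverses

We now add the hypothesis of [2]:

> (∗) Each AC symbol $\oplus$ has an inverse $i_\oplus\in\Sigma_E$ and a neutral element $e_\oplus$, so that $x\oplus i_\oplus(x)\approx_E e_\oplus$ and $x\oplus e_\oplus\approx_E x$.

Definition 2 of [2] also requires $sat(\Gamma)$ to contain the neutral elements and to be closed under normalised inverses. We need neither requirement. We use (∗) only through the identity $R\approx_E(T\oplus R)\oplus i_\oplus(T)$, which gives
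$$\Gamma\vdash T\ \text{ and }\ \Gamma\vdash T\oplus R\quad\Longrightarrow\quad\Gamma\vdash R.\tag{1}$$

**Algorithm.** On a ground normal term $M$, use the first case that applies.

1. If $M\in S$, accept.
2. If $M$ is not headed by a symbol of $\Sigma_E$, reject.
3. If $M=f(M_1,\dots,M_n)$ with $f$ not AC, accept if and only if every $M_j$ is accepted.
4. If $M$ is headed by an AC symbol $\oplus$, run the algorithm on its summands, and let $B$ be the multiset of those rejected. For each $T\in S$ in turn, subtract the multiset of $\oplus$-summands of $T$ from $B$ for as long as it is contained in $B$. Accept if and only if $B$ ends up empty.

**Lemma 3.** *If $E$ is locally stable and satisfies (∗), the algorithm accepts $M$ if and only if $\Gamma\vdash M$.*

*Proof.* We use induction on $|M|$. Cases 1–3 follow from Corollary 1 and the definition of $K$. In case 4, every piece removed from $M$ is deducible. So if $B$ ends up empty, $M$ is deducible.

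Conversely, suppose that $M$ is deducible and that the final $B$ is nonempty, with sum $R$. By (1), $R$ is deducible. It is normal, being a subterm of $M$, so $R\in K$. By Lemma 1(b), $B$ contains either a member of $K$ or the whole multiset of $\oplus$-summands of some $T\in S$. The first is impossible, because a deducible summand would have been accepted. The second is impossible, because the inclusion failed when we finished with $T$, and $B$ has only shrunk since. ∎

**Theorem 2.** *Let $E$ be locally stable in the sense of Definition 1 and satisfy (∗). Let $\Gamma$ be a finite set of ground normal terms and $M$ a ground normal term. Given $sat(\Gamma)$, one can decide $\Gamma\vdash M$ in time polynomial in $|M|$ and $|sat(\Gamma)|$.*

*Proof.* Run the algorithm, ignoring members of $S$ larger than $M$. Equality modulo AC is tested in polynomial time by flattening sums and sorting their summands from the leaves upwards. There is at most one call for each node of the flattened $M$. Each call makes at most $|S|$ equality tests in case 1. In case 4 it makes at most $|S|$ unsuccessful and $|M|$ successful inclusion tests, on multisets of at most $|M|$ terms. ∎

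As in [2], the bound does not include the construction of $sat(\Gamma)$. One representative of each AC class in $sat(\Gamma)$ is enough.

**Example 1.** Let $\Gamma=\{a+b,\ b+c,\ c+d\}$ and $M=a+b+c+d$. Deleting $b+c$ first leaves $a+d$. In the pure AC theory this is a dead end, although $M$ is deducible. In an Abelian group $a+d$ is still deducible, so the deletion loses nothing.

## 4 Elementary Deduction Problem for Locally Stable Theories

The *elementary deduction problem* (EDP) of [8] asks whether $M\approx_E C[M_1,\dots,M_k]$ for some $M_j\in\Gamma$ and some $E$-context $C$ without variables.

**Theorem 3.** *Under the hypotheses of Theorem 2, and given $sat(\Gamma)$, EDP is decidable in time polynomial in $|M|$ and $|sat(\Gamma)|$.*

*Proof.* The ground terms $M$ with this property are deducible. They include $\Gamma$ and are closed under $\approx_E$ and the symbols of $\Sigma_E$. So they are exactly the deducible terms, and Theorem 2 applies. ∎

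## 5 Conclusion

With condition 3 corrected, the polynomial bound of [2] rests on two facts. Contexts over the saturated set are closed under normalisation, and deducible parts of a sum can be cancelled. The first guarantees that a deducible normal sum always has a part that can be deleted. The second guarantees that any such deletion is safe.

## Appendix: The Narrow Form of Condition 3

**Proposition 1.** *There is an AC-convergent theory with one AC symbol that satisfies (∗) and all conditions of [2, Definition 2], with condition 3 in its narrow form, and whose IDP is undecidable.*

The construction hides a computation behind a redex that small contexts cannot reach in full generality.

*Proof.* Fix a deterministic two-counter machine with state set $Q$ for which it is undecidable, given $n$, whether the configuration $(q_0,n,0)$ leads to $(q_1,0,0)$ [7]. Let $+$ be AC, and write $2x$ for $x+x$, and so on. The rules are:

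- **(R1)** $x+0\to x$, $\quad 4x\to0$, $\quad 2h(x)\to0$.
- **(R2)** $i(x)\to3x$, $\quad h(x+y)\to h(x)+h(y)$, $\quad h(g(\vec x))\to0$ for $g\in\{0,h,k,s\}\cup Q$.
- **(R3)** $f(2x,2x,2x)\to k(h(x))$, $\quad f(0,0,0)\to k(0)$.
- **(R4)** $k\big(h(c(w,x))+h(d(z))\big)\to q_0(w,x,0,z)$.
- **(R5)** $\pi(s(x))\to x$, $\quad\pi(h(d(x)))\to x$, $\quad\pi(h(c(x,y)))\to x$, $\quad\pi'(h(c(x,y)))\to y$.
- **(R6)** For an increment of the first counter, $q(w,x,y,s(z))\to q'(w,s(x),y,z)$. For a test and decrement, $q(w,s(x),y,s(z))\to q'(w,x,y,z)$ and $q(w,0,y,s(z))\to q''(w,0,y,z)$. The second counter is treated likewise.

Here $c_E=10$, and (∗) holds.

**Convergence.** Give leaves weight 1. Put $[h(t)]=2[t]$, $[i(t)]=6[t]$ and $[q(w,x,y,z)]=[w]+[x]+[y]+2[z]$. For every other symbol, take one plus the sum of the weights of its arguments. Every step decreases the weight, so the system terminates.

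The irreducible terms form an Abelian group $G$, in which multiplicities are added modulo 2 for summands headed by $h$ and modulo 4 for the others. Interpret the symbols in $G$ as follows.

- The symbols $+,0,i$ are the group operations.
- The symbol $h$ is the endomorphism that sends a summand $u$ to $h(u)$ if this term is irreducible, and to $0$ otherwise.
- The value of $f(2v,2v,2v)$ is that of $k(h(v))$. This is well defined because $h$ kills every element of order 2. On other arguments, $f$ just builds the term.
- Every other symbol builds the term and applies (R4)–(R6) at the root for as long as possible. These steps are deterministic and keep the arguments irreducible.

Values of $k$ and of states are headed by $k$ or a state, so $h$ kills them. Thus every rule holds in $G$. Each irreducible term is its own value, so normal forms are unique.

**The saturated set.** Let $A$ be the subgroup generated by $st(\Gamma)$. Let $W$ be the subgroup generated by $A$, $h(A)$ and the subterms of all $k(h(u)){\downarrow}$ with $u\in A$. It is finite and closed under subterms. Each summand of a member of $W$ lies in $A$ or is headed by $h$, $k$, $s$ or a state. Hence $h(W)=h(A)$, and $W$ is closed under $h$ and under $u\mapsto k(h(u)){\downarrow}$.

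Let $S$ be the least subset of $W$ that contains $\Gamma$ and contains $g(\vec T){\downarrow}$ whenever $g\in\Sigma_E$, all $T_j\in S$ and $g(\vec T){\downarrow}\in W$. It is a computable subgroup, is closed under $h$, and consists of deducible normal terms. All conditions of [2, Definition 2] other than 3 follow at once, and so does Lemma 1(a).

**The narrow condition 3.** Define the *cost* of a term as the least $|C|$ for which it equals $C[S_1,S_2,\dots]$ with $S_j\in sum(S)$. Let $t$ have cost at most 10 and let $t\stackrel h\to N$. We must reduce $N$ to a term of cost at most $c_E^2=100$.

By Lemma 1(a), a cheapest expression of a term can be arranged as $R+t_1+\dots+t_r$. Here $R\in sum(S)$ may be absent, and the $t_j$ are neither sums nor old. Write $t$ in this way.

A step by (R1) deletes a $0$, or replaces groups of equal summands, each of total value $0$, by a $0$. Each group lies wholly in $R$ or wholly among the $t_j$. So $N$ reduces to a sum of some of the $t_j$ and at most one member of $S$. This has cost at most 12.

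For the other rules the redex is one of the $t_j$, because the summands of $R$ are irreducible. The costs of its arguments add up to at most 9. It suffices to reduce the instance of the right-hand side to cost at most 90.

- The term $3u$ has cost at most 29, and $0$ and $k(0)$ have cost at most 2.
- If $h$ is distributed over $R'+t'_1+t'_2+\cdots$, continue to $h(R'){\downarrow}+h(t'_1)+h(t'_2)+\cdots$. This has at most twice the cost of the argument.
- In $f(2u,2u,2u)$, the sum $2u$ has cost at most 3. Its summands come in pairs, so either $u$ is a variable or $2u\in sum(S)$. In the first case $k(h(u))$ has cost 3. In the second, put $T=(2u){\downarrow}\in S$. Then $k(h(u)){\downarrow}=f(T,T,T){\downarrow}$ lies in $W$, hence in $S$.
- In (R4), suppose the argument of $k$ lies in $sum(S)$. The normal form of the redex is $k(h(c(w,x)+d(z))){\downarrow}$, which lies in $W$, hence in $S$. If the argument is not in $sum(S)$, each of its two summands has cost at most 9, and the next item applies.
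- In that case, and in (R5) and (R6), the values of the variables come from terms of cost at most 9 by stripping $s(\cdot)$, $h(d(\cdot))$ or $h(c(\cdot,\cdot))$. Stripping does not raise the cost. Either the stripped symbols belong to the context, or the term lies in $S$, and then so do its components, by (R5). The right-hand side therefore has cost at most $4\cdot9+2$.

**Undecidability.** Let $m$ be a name, and put
$$a=c(m,s^n(0)),\qquad \Gamma=\{2a\},\qquad M=q_1(m,0,0,0).$$
Suppose the machine goes from $(q_0,n,0)$ to $(q_1,0,0)$ in $\tau$ steps. For $u=a+d(s^\tau(0))$, the term $2u$ is deducible, and
$$f(2u,2u,2u)\to^*q_0(m,s^n(0),0,s^\tau(0))\to^*M.$$

For the converse, let $I$ be the least set that contains each of the following terms whenever it is irreducible:

1. $2a$;
2. $g(\vec u)$, for $g\in\Sigma_E$ and all $u_j\in I$;
3. $k(h(a))$, $k(h(a)+u)$ and $q(m,s^j(0),s^{j'}(0),u)$, for $u\in I$ and $(q,j,j')$ reachable from $(q_0,n,0)$.

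None of $m$, $a$, $h(a)$ lies in $I$. Each member of $I$ is a sum of non-sum members of $I$ and possibly $2a$. So $I$ is a subgroup, and it is closed under $h$ because $h(2a){\downarrow}=0$.

Terms headed by $s$, $h$, $c$ or $d$ enter $I$ only by clause 2. Hence (R4)–(R6), applied to arguments in $I$, yield normal forms in $I$.

Finally, if $2u\in I$, then $u\in I$ or $u-a\in I$. In the first case $k(h(u)){\downarrow}\in I$ by what was just shown. In the second, $h(u)$ has value $h(a)+v$ with $v\in I$. Applying $k$ then gives either an irreducible term of clause 3, or a run of the machine from $(q_0,n,0)$ that ends in such a term.

So $I$ is closed under every symbol followed by normalisation, and contains every deducible normal term. Since $m\notin I$, the term $M$ can enter $I$ only by clause 3. Therefore $\Gamma\vdash M$ if and only if $(q_1,0,0)$ is reachable from $(q_0,n,0)$. ∎
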